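# Self-Selection with a Hidden Index: Identification and Estimation under Unknown Rules, Correlations, and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can be learned about $k$ regression models when each record shows the output of one of them, chosen endogenously, and does not say which? This is unknown-index self-selection. Existing guarantees for general $k$ concern the maximum rule and rely on Gaussian covariates or on independent noise.

We show that, for Gaussian noise, none of these restrictions is needed for learning. The selection rule may be any unknown randomized function of $m$ linear tests on the outcomes and on hidden Gaussian utilities. The covariance may be unknown and singular, and the covariates may have any distribution. At each covariate value, the law of the one observed number determines the mean and variance of every alternative chosen with positive probability. For fixed $k$ and $m$, this identification is polynomially stable without separation, boundedness, or conditioning assumptions. In particular, $O_{k,m}(d)\cdot(1/\varepsilon)^{2^{\mathrm{poly}(k,m)}}$ samples suffice for $d$-dimensional linear models. An exponent of at least $2^m$ is necessary, and a single quadratic test can destroy identifiability.

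## 1 Introduction

Many datasets record the result of a choice and omit the options that lost. A wage is the wage in the chosen occupation [Roy51], and a traded quantity is the smaller of supply and demand [FJ72]. Often the identity of the chosen option is missing too. The data then resemble a mixture, except that selection has distorted each component in an unknown way.

There are two established ways to undo this distortion. The first uses the covariates. If they are Gaussian and the largest outcome is selected, then far out in a suitable direction one alternative almost always wins and can be studied alone. Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis [CDIZ23] proved identifiability for Gaussian covariates, the maximum rule, and independent noise. They noted that their argument depends on the covariate law, suggested treating other rules, and asked about more complex correlations. The second way uses the tails of the observed outcome. It needs no covariates, but has required independent noise, very few alternatives, or special correlation patterns [AG77, BG78, Muk10].

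This leaves the following question.

> *Can the regression functions be learned when the index is hidden, the rule and the correlations are unknown, and the covariates are arbitrary?*

The question arises in several settings.

1. **Auction prices.** A second-price auction reveals the second largest of $k$ correlated bids. A price archive need not name the bidder who placed it.
2. **Wages without occupations.** Workers maximize the wage plus an unobserved taste for the job [HS85], and a tax record shows only the wage.
3. **Routed predictors.** A noisy linear gate sends each input to one of several experts, and an auditor sees only the output.

### 1.1 Our Contributions

We answer the question affirmatively for Gaussian noise and every rule built from finitely many linear tests (Definition 1).

**Main Results (Section 4).** The law of the observed outcome determines the joint law of that outcome and the mean and variance of the alternative that produced it (Theorem 1). This holds separately at each covariate value and does not require knowing the number of alternatives. The inverse map is Hölder continuous, with constants depending only on $k$ and $m$ (Theorem 2). This gives a distribution-free sample bound for general classes of regression functions (Theorem 3).

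**Applications and Limits (Section 5).** Linear regressors can be learned from a number of samples linear in the dimension. The output law of a ReLU network on Gaussian input determines its Lipschitz constant. On the negative side, the exponent of $1/\varepsilon$ must be exponential in $m$, and quadratic tests cannot be allowed.

**Comparison to Recent Algorithms.** Gaitonde and Mossel [GM24] handle dependent noise with polynomially many samples, and Kalavasis, Mehrotra, and Zhou [KMZ26] improve the running time. Zhou [Zho26] obtains time polynomial in $d$, $k$, and $1/\varepsilon$ when the noise has a known common correlation. These works assume the maximum rule, Gaussian covariates, and separated linear regressors. We remove all three assumptions. Our guarantee is statistical: we do not give an efficient algorithm, and within their setting their rates are much better than ours.

### 1.2 Classic Models That Our Model Covers

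| Model | Tests used by the rule |
|---|---|
| Mixtures of Gaussians or of regressions | None |
| Heckman selection [Hec79] with several participation equations | One per equation, with $k=1$ |
| Maximum, median, or any rule based on ranks | The $\binom k2$ comparisons of outcomes |
| Max-affine regression | The same, with perfectly correlated noise |
| Extended Roy model [HS85] | The $\binom k2$ comparisons of utilities |

The learner need not know which of these generated the data.

### 1.3 Related Work

**Identification without Covariates.** Teicher [Tei63] identified finite Gaussian mixtures, which is our case $m=0$. Polynomial rates for that case are due to [BS10, MV10]. Anderson and Ghurye [AG77] treated maxima of independent normals, and [Max26] studies maxima under a fixed noise law. Basu and Ghosh [BG78] solved the correlated bivariate case. They used Liouville's theorem that the normal distribution function is not elementary, an idea on which our Lemma 2 builds. Special trivariate cases appear in [Dav07, RMS15]. Heckman and Honoré [HH90] treat the two-sector Roy model.

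**From Identification to Estimation.** For a single outcome with a visible selection indicator, Kher, Lee, Mehrotra, and Zampetakis [KLMZ26] show that a quantitative separation between observed laws yields a sample bound through Yatracos's minimum-distance method [Yat85]. Theorem 3 uses this reduction, and Theorem 2 supplies the separation. Belkin and Sinha [BS10] used real algebraic geometry to turn identifiability into polynomial rates when moments are polynomial in the parameters. Our models do not have that property. Bounding Łojasiewicz exponents by quantifier elimination is a known method; see [BM24].

**Iterated Integrals.** Lemma 1 is a version of the classical reduction formulas for normal orthant probabilities [Pla54]. Iterated integrals were developed by Chen [Che77]. The minimal-relation argument in Lemma 2 is that of [DDMS11].

## 2 Preliminaries

*Notation.* We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Primes denote derivatives, and bars mark a second model. The letters $c,C$ denote positive constants that depend only on $k$ and $m$. We assume, as usual, that the suprema of empirical processes below are measurable.

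*Quantifier elimination.* We use the following degree bound.

**Fact 1** ([BPR06, Theorem 14.16]). *Let $\Psi(\tau,\lambda,\vartheta)$ be a Boolean combination of polynomial inequalities of degree at most $D\ge2$ in $(\tau,\lambda)\in\mathbb R^2$ and $\vartheta\in\mathbb R^p$. Then $\{(\tau,\lambda):\forall\vartheta\ \Psi\}$ is a Boolean combination of sign conditions on finitely many polynomials of degree $D^{O(p)}$.*

*VC classes.* We also use these standard bounds.

**Fact 2** ([DL01, GJ95]). *For a class of VC dimension $V\ge1$, the expected largest deviation between empirical and true probabilities on $n$ samples is $O(\sqrt{V/n})$. The intersections of sets from two such classes have VC dimension $O(V)$. A class with $p$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $D$, has VC dimension at most $2p\log_2(8eDs)$.*

## 3 Model of Self-Selection with a Hidden Index

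We first describe the model at one covariate value.

**Definition 1 (Selection model).** A *$(k,m)$-model* $M$ generates an outcome as follows.

1. Draw a jointly Gaussian vector $(Z_1,\dots,Z_k,W_1,\dots,W_m)$ with $Z_i\sim\mathcal N(\mu_i,\sigma_i^2)$ and $\sigma_i>0$. Its mean and covariance are otherwise arbitrary.
2. Compute the bits $\beta_j=\mathbf 1\{W_j\le0\}$.
3. Using fresh randomness, draw $I\in[k]\cup\{\emptyset\}$ with probabilities $\pi_i(\beta)$, where $\pi$ is an arbitrary table.
4. Output $Y=Z_I$. The value $Z_\emptyset=+\infty$ stands for a missing outcome.

A score $W_j$ can be any affine function of the outcomes and of hidden Gaussian variables. By adding unused alternatives and tests, any two models can be given the same $(k,m)$.

The *type* of alternative $i$ is $\kappa_i=(\mu_i,\sigma_i)$. Its *kernel* $g_i$ is the density of $\Pr(I=i,\,Y\in dt)$. For real $t$ let $F(t)=\Pr(Y\le t)$, so $F'=\sum_i g_i$ almost everywhere. We compare two models through

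$$d_K(M,\bar M)=\sup_t|F(t)-\bar F(t)|,$$

$$\operatorname{err}(M,\bar M)=\sum_{i\in[k]}\Pr\nolimits_M(I=i)\,\min\Big\{1,\ \min_j\frac{\|\kappa_i-\bar\kappa_j\|_1}{\sigma_i}\Big\}.$$

The first quantity concerns only the observed laws. The second measures how far the chosen alternative of $M$ is from the nearest alternative of $\bar M$.

**Definition 2 (Regression model).** A regression model $\theta$ assigns a $(k,m)$-model $M_\theta(x)$ to each covariate value $x$. Its regression functions are the means $f_i(x)=\mu_i(x)$. A sample is a pair $(X,Y)$, where $X\sim\mathcal D$ and $Y$ is the outcome of $M_\theta(X)$.

The distribution $\mathcal D$ is arbitrary, and both the covariance and the rule may vary with $x$.

**Problem 1 (Identification and estimation).** Does the law of $(X,Y)$ determine the types of the alternatives that are chosen with positive probability? How many samples are needed to make the average of $\operatorname{err}$ small?

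Recovering the whole model is impossible. Already for $m=0$, the data say nothing about the correlations among the $Z_i$.

## 4 Our Results

Section 4.1 treats identification, Section 4.2 stability, and Section 4.3 estimation.

### 4.1 Characterization of Observational Equivalence

For a type $\kappa$, let $g_\kappa=\sum_{i:\kappa_i=\kappa}g_i$.

**Theorem 1 (Characterization).** *Two selection models have the same outcome law if and only if $g_\kappa=\bar g_\kappa$ almost everywhere for every $\kappa$. Hence the law of $Y$ determines the joint law of $(Y,\mu_I,\sigma_I)$ on $\{I\ne\emptyset\}$, and in particular the set $\{\kappa_i:\Pr(I=i)>0\}$.*

When the types are distinct, hiding the index therefore loses nothing at the population level except the names of the alternatives. Applying the theorem for $\mathcal D$-almost every $x$ answers the first part of Problem 1.

The proof represents $F-\bar F$ through a triangular system of differential equations.

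**Definition 3 (Cascade).** A *cascade* is a finite tree with root $o$ and a real affine function $\ell_v(t)=a_vt+b_v$ at each node $v\ne o$. A *solution* is a family of real functions $(s_u)$ on $\mathbb R$ satisfying

$$s_u'=\sum_{v\text{ child of }u}a_v\,\varphi(\ell_v)\,s_v\qquad\text{for every node }u.\tag{1}$$

Call a model *regular* if $(Z_i,W)$ has a nonsingular covariance for each $i$. For a pair of models, let $\vartheta\in\mathbb R^p$ list $\mu_i$, $\sigma_i$, $\mathbb EW$, $\operatorname{Cov}(W)$, and $\operatorname{Cov}(Z_i,W)$ for both. Thus $p=O((k+m)^2)$. We pool the $2k$ alternatives and write $\pm g_i$, with a plus sign for those of $M$ and a minus sign for those of $\bar M$.

**Lemma 1.** *There is a tree $\mathcal T$, depending only on $(k,m)$ and having $R\le7k\cdot m!$ nodes, with the following property. Every pair of regular models gives a cascade on $\mathcal T$ and a solution with $|s_u|\le2^m$ such that:*

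1. *$s_o=F-\bar F$.*
2. *The children of $o$ are the $2k$ alternatives, with $\ell_i(t)=(t-\mu_i)/\sigma_i$ and $a_i\varphi(\ell_i)s_i=\pm g_i$.*
3. *The numbers $a_v^2$, $a_vb_v$, and $b_v^2$ are fixed rational functions of $\vartheta$ of degree $O(m+1)$, defined for all regular $\vartheta$.*
4. *Subtracting $t_0$ from all outcomes replaces $\ell_v,s_u$ by $\ell_v(t_0+\cdot),s_u(t_0+\cdot)$.*

*Proof.* The non-root nodes are the sequences $u=(i,j_1,\dots,j_r)$, where $i$ is an alternative and $j_1,\dots,j_r$ are $r\ge0$ distinct tests of its model. Children are obtained by appending a test. There are at most $1+2k\cdot e\cdot m!$ nodes.

Let $S=\{j_1,\dots,j_r\}$. For a function $h$ of the bits, put $\Delta_jh=h|_{\beta_j=1}-h|_{\beta_j=0}$, and let $\Delta_S=\prod_{j\in S}\Delta_j$. Define

$$s_u(t)=\pm\,\mathbb E[\Delta_S\pi_i(\beta)\mid Z_i=t,\,W_S=0],\qquad
\ell_{(u,j)}(t)=-\frac{\mathbb E[W_j\mid Z_i=t,\,W_S=0]}{\sqrt{\operatorname{Var}(W_j\mid Z_i,W_S)}}.$$

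Under this conditioning, the remaining scores form a nonsingular Gaussian vector whose mean is affine in $t$ and whose covariance is fixed. For such a vector, the derivative of $\mathbb Eh(\beta)$ with respect to the mean of $W_j$ is minus the density of $W_j$ at $0$, multiplied by $\mathbb E[\Delta_jh\mid W_j=0]$. The chain rule gives (1) at $u$.

At the root, (1) holds because $g_i(t)=a_i\varphi(\ell_i(t))\,\mathbb E[\pi_i(\beta)\mid Z_i=t]$. Item 3 follows from Cramer's rule for conditional means and variances. Item 4 and the bound on $|s_u|$ are immediate from the definitions. ∎

Let $E$ be a finite set of distinct normal densities. For words $w$ over the alphabet $E$, define entire functions by

$$J_\emptyset=1,\qquad J_{\psi w}(t)=\int_0^t\psi(z)J_w(z)\,dz .$$

**Lemma 2.** *The functions $J_w$ are linearly independent.*

*Proof.* Let $\mathcal Q$ be the additive group of real polynomials $Q$ of degree at most two with $Q(0)=0$. Let $\mathbb F$ be the field of meromorphic functions generated by $\mathbb C(t)$ and the $e^Q$, $Q\in\mathcal Q$. It is closed under differentiation.

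We first claim that if $h\in\mathbb F$ and $h'=\sum_{\psi\in E}c_\psi\psi$ with constants $c_\psi$, then every $c_\psi$ is zero.

The $e^Q$ are linearly independent over $\mathbb C(t)$, since in any finite family one of them dominates as $t\to+\infty$. Order $\mathcal Q$ lexicographically. Then $\mathbb F$ embeds in the Hahn field of formal sums $\sum_Qr_Qe^Q$ with $r_Q\in\mathbb C(t)$ and well-ordered support. The termwise rule $(re^Q)'=(r'+Q'r)e^Q$ is a derivation of this field. It agrees with differentiation on finite sums, and hence on $\mathbb F$ by the quotient rule.

Write $\psi=\psi(0)e^{Q_\psi}$. The $Q_\psi$ are distinct and have degree two. The coefficient $r$ of $e^{Q_\psi}$ in $h$ therefore satisfies

$$r'+Q_\psi'r=c_\psi\psi(0).$$

If $r$ had a pole, the left side would have a pole of higher order. If $r$ were a nonzero polynomial, the left side would have positive degree. So $r=0$ and $c_\psi=0$, proving the claim.

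We now show that the $J_w$ are independent even over $\mathbb F$. Order words by length and then lexicographically. Suppose there is a nontrivial finite relation $\sum_wc_wJ_w=0$ with $c_w\in\mathbb F$. Choose one whose largest word $w_0$ is as small as possible, and normalize so that $c_{w_0}=1$. Clearly $w_0\neq\emptyset$. Differentiation gives

$$\sum_w\Big(c_w'+\sum_{\psi\in E}c_{\psi w}\,\psi\Big)J_w=0 .$$

Only words smaller than $w_0$ can occur in this relation, so all its coefficients vanish. For $|w|=|w_0|$, this says that $c_w$ is constant. Write $w_0=\psi_0w_1$. Then $c_{w_1}'=-\sum_\psi c_{\psi w_1}\psi$, where the coefficients are constants and $c_{\psi_0w_1}=1$. This contradicts the claim. ∎

**Lemma 3 (Separation).** *Suppose a solution of a cascade has $s_o\equiv0$. For a normal density $\psi$, let $G_\psi$ be the set of children $i$ of the root with $|a_i|\varphi(\ell_i)=\psi$. Then $\sum_{i\in G_\psi}a_i\varphi(\ell_i)s_i\equiv0$.*

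*Proof.* Let $E=\{|a_v|\varphi(\ell_v):a_v\ne0\}$. By (1) and induction from the leaves, every $s_u$ is a linear combination of the $J_w$ with constant coefficients. Write

$$\sum_{i\in G_\psi}\operatorname{sign}(a_i)s_i=\sum_wc_{\psi,w}J_w.$$

Integrating (1) at the root gives $\sum_{\psi,w}c_{\psi,w}J_{\psi w}=0$. By Lemma 2, every $c_{\psi,w}$ is zero. ∎

*Proof of Theorem 1.* Equal kernels give equal laws, by summing over $\kappa$. Conversely, suppose the laws agree. If the models are regular, Lemmas 1 and 3 give $g_\kappa=\bar g_\kappa$. For general models, apply Theorem 2 below to the set of alternatives of type $\kappa$, and let $\varepsilon\to0$. The proof of Theorem 2 does not use Theorem 1. ∎

### 4.2 Stability of the Identification

Call a set $G$ of pooled alternatives *$\varepsilon$-isolated* if there is a reference type $(\mu,\sigma)$ such that

$$\|\kappa_i-(\mu,\sigma)\|_1\le\sigma/2\quad\text{for }i\in G,\qquad\|\kappa_i-\kappa_j\|_1\ge\varepsilon\sigma\quad\text{for }i\in G,\ j\notin G.$$

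We show that the two models nearly agree on the total kernel of such a set whenever their outcome laws are close.

#### 4.2.1 Technical Overview: Obstacles and Our Approach

There are three obstacles. First, orthant probabilities are transcendental in the parameters, so semialgebraic tools do not apply to them directly. We treat them as free initial values of a linear differential equation. This is possible because Lemma 3 holds for every solution of a cascade, including solutions that come from no model.

Second, there are exponentially many initial values. Eliminating them with Fact 1 would give a doubly exponential exponent. We instead express the desired bound as positive semidefiniteness of a matrix, which leaves only the $p$ coordinates of $\vartheta$ to eliminate.

Third, nearly singular covariances produce arbitrarily large slopes $a_v$. Away from its zero, a steep $\ell_v$ makes $a_v\varphi(\ell_v)$ negligible. We therefore work on short intervals and prune the steep nodes.

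#### 4.2.2 Our Stability Result

**Theorem 2 (Stability).** *For all $k\ge1$ and $m\ge0$ there are $c,C>0$ and*

$$N\le2^{O((k+m)^3\log(k+m+1))}$$

*such that the following holds for all $(k,m)$-models $M,\bar M$ and all $\varepsilon\in(0,1]$. If $G$ is $\varepsilon$-isolated and $d_K(M,\bar M)\le c\,\varepsilon^N$, then*

$$\int\Big|\sum_{i\in G}\pm g_i\Big|\le\varepsilon.\tag{2}$$

*Consequently, $\operatorname{err}(M,\bar M)\le C\,d_K(M,\bar M)^{1/N}$.*

*Proof.* **Step 1 (A linear system).** Fix a subtree $\mathcal T_0\subseteq\mathcal T$ containing the root, and a cascade on it. Write $v\preceq u$ if $v$ is a non-root node on the path from $o$ to $u$, including $u$ itself. The substitution $y_u=s_u\prod_{v\preceq u}\varphi(\ell_v)$ turns (1) into the equivalent system

$$y_u'=-\Big(\sum_{v\preceq u}(a_v^2t+a_vb_v)\Big)y_u+\sum_{v\text{ child of }u}a_vy_v .\tag{3}$$

Write this as $y'=A(t)y$. Define row vectors by $r_0y=y_o$ and $r_{n+1}=r_n'+r_nA$. Then $y_o^{(n)}=r_ny$, and $r_n$ is polynomial in $t$ of degree at most $n$. Let $K=R^2$, and let $T$ be the matrix with rows $r_0(0),\dots,r_{K-1}(0)$. We claim that

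$$Ty(0)=0\quad\Longrightarrow\quad y_o\equiv0.\tag{4}$$

Suppose $y_o\not\equiv0$. Extend $h_1=y_o$ to a basis $h_1,\dots,h_\rho$ of the space of root coordinates of solutions, where $\rho\le R$. These functions are entire, so their Wronskian $\mathrm{Wr}$ is not identically zero.

Choose a fundamental matrix $U(t)$ of (3) whose root row is $(h_1,\dots,h_\rho,0,\dots,0)$. The matrix with rows $r_0,\dots,r_{\rho-1}$ equals the Wronski matrix of the $h_l$ multiplied by the first $\rho$ rows of $U^{-1}$. Hence each of its maximal minors is $\mathrm{Wr}$ times an entire function, and at least one is nonzero.

These minors are polynomials of degree at most $\binom\rho2$. So $\mathrm{Wr}$ vanishes at $0$ to order at most $\binom\rho2$. By inspecting the first column of the Wronski matrix, $h_1$ vanishes to order at most $\binom\rho2+\rho-1<K$. This proves (4).

**Step 2 (A key proposition).** Let $G$ be a set of children of the root in $\mathcal T_0$. Call the coefficients $(a,b)$ of the cascade *$\tau$-admissible* if:

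- $|a_v|,|b_v|\le1/\tau$ for all non-root $v\in\mathcal T_0$;
- $a_i\ge0$ for all children $i$ of the root;
- $|a_i-a_j|+|b_i-b_j|\ge\tau$ for all children $i\in G$ and $j\notin G$ of the root in $\mathcal T_0$.

**Proposition 1.** *There are $N_0\le R^{O(p)}$ and $\tau_0>0$, depending only on $(k,m)$, with the following property. Suppose $0<\tau\le\tau_0$ and the cascade of Lemma 1, restricted to $\mathcal T_0$, is $\tau$-admissible. Then, for all $z\in\mathbb R^{\mathcal T_0}$,*

$$\Big(\sum_{i\in G}a_iz_i\Big)^2\le\tau^2\|z\|_2^2+\tau^{-N_0}\|Tz\|_2^2 .$$

We prove this in Step 6. Set $L=2N_0+3$ and $N=L+K(L+6K)$. This $N$ obeys the stated bound.

**Step 3 (Reductions and pruning).** It suffices to prove (2) when $\varepsilon\le\varepsilon_0(k,m)$ and $d_K<\varepsilon^N$. The general case then follows with $c=\varepsilon_0^N/2$, since an isolated set remains isolated when $\varepsilon$ decreases. After an affine change of the outcomes, the reference type is $(0,1)$.

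We may also assume that both models are regular. Indeed, replace each $W_j$ by $W_j+\eta\xi_j-\sqrt\eta$, with independent standard normal $\xi_j$. The new models are regular and have the same types. Almost surely, their bits equal the original bits for all small $\eta$. Thus the laws of $(I,Y)$ converge in total variation as $\eta\to0$, and (2) passes to the limit.

Take the cascade of Lemma 1. Call $t_0$ *good* if $|t_0|\le1/(4\varepsilon)$ and $t_0$ is at distance at least $\varepsilon^2$ from the zero of every nonconstant $\ell_v$. Fix a good $t_0$ and translate it to the origin. Then $|a_v|\le|b_v|/\varepsilon^2$ for all $v$. In particular, $|\ell_v(t)|\ge|b_v|/2$ on the window $|t|\le\varepsilon^2/2$.

Call $v$ *remote* if $|b_v|>1/\varepsilon$. For such $v$, on the window,

$$|a_v|\varphi(\ell_v)\le\varepsilon^{-2}|b_v|e^{-b_v^2/8}\le\varepsilon^{-3}e^{-1/(8\varepsilon^2)}=:\zeta .$$

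Form $\mathcal T_0$ by deleting the remote nodes and their descendants. Each $i\in G$ has $|b_i|\le2(|t_0|+\frac12)\le1/\varepsilon$, so $G\subseteq\mathcal T_0$.

Let $\tilde s$ solve the cascade on $\mathcal T_0$ with $\tilde s_u(0)=s_u(0)$. Let $D_u$ be the supremum of $|s_u-\tilde s_u|$ on the window. Since $\int|a_v|\varphi(\ell_v)\le1$, integrating (1) gives

$$D_u\le\sum_{v\in\mathcal T_0\text{ child of }u}D_v+2^m\zeta\cdot\#\{\text{remote children of }u\}.$$

Therefore $D_u\le R2^m\zeta\le\varepsilon^N$ when $\varepsilon_0$ is small. On the window we obtain $|\tilde s_o|\le2\varepsilon^N$ and $|\tilde s_u|\le2^{m+1}$.

The pruned cascade is $\tau$-admissible for $\tau=\varepsilon^3$. The first two conditions are immediate. Suppose the third fails for some $i\in G$ and $j\notin G$. Since $a_i\ge2/3$, we have $a_j\ge1/2$, so $\sigma_j\le2$ and $|\sigma_i-\sigma_j|\le3\tau$. Moreover,

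$$|\mu_i-\mu_j|=|b_i\sigma_i-b_j\sigma_j|\le3\tau/\varepsilon+2\tau.$$

Thus $\|\kappa_i-\kappa_j\|_1\le8\varepsilon^2<\varepsilon$, contradicting isolation.

**Step 4 (Proof of (2)).** Let $\tilde y$ be the solution of (3) corresponding to $\tilde s$. The coefficients of $A$ are at most $C\varepsilon^{-6}$ in absolute value, so those of $r_K$ are at most $C\varepsilon^{-6K}$. Hence $|\tilde s_o^{(K)}|=|r_K\tilde y|\le C\varepsilon^{-6K}$ on the window.

Put $h=\varepsilon^{L+6K}$. On $[-h,h]$, the Taylor polynomial of $\tilde s_o$ of degree $K-1$ is bounded by $2\varepsilon^N+Ch^K\varepsilon^{-6K}$. Rescale to $[-1,1]$ and use the equivalence of norms on polynomials of degree less than $K$. For $n<K$ this gives

$$|\tilde s_o^{(n)}(0)|\le C\big(h^{-K}\varepsilon^N+h\,\varepsilon^{-6K}\big)\le C\varepsilon^L .$$

So $z=\tilde y(0)$ satisfies $\|z\|_2\le C$ and $\|Tz\|_2\le C\varepsilon^L$. In the coordinates before translation, Proposition 1 yields

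$$\Big|\sum_{i\in G}\pm g_i(t_0)\Big|=\Big|\sum_{i\in G}a_iz_i\Big|\le C\varepsilon^3+C\varepsilon^{L-3N_0/2}\le C\varepsilon^3 .$$

The good points therefore contribute at most $C\varepsilon^2$ to the integral in (2).

For $i\in G$, the kernel $g_i$ is at most the density of $Z_i$, where $|\mu_i|\le\frac12$ and $\frac12\le\sigma_i\le\frac32$. The excluded neighborhoods of zeros have total length at most $2R\varepsilon^2$, so they contribute at most $C\varepsilon^2$. By Chebyshev's inequality, so does the region $|t|>1/(4\varepsilon)$. The total is at most $C\varepsilon^2\le\varepsilon$, which proves (2).

**Step 5 (The bound on err).** Let $\varepsilon>0$ be the $i$-th summand of $\operatorname{err}(M,\bar M)$, and normalize so that $\kappa_i=(0,1)$. Then $\Pr(I=i)\ge\varepsilon$, and every type of $\bar M$ is at distance at least $\varepsilon$ from $\kappa_i$.

Consider the $k$ shells

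$$\frac{l\varepsilon}{2k}<\|\kappa-\kappa_i\|_1\le\frac{(l+1)\varepsilon}{2k},\qquad 0\le l<k.$$

One of them contains none of the other $k-1$ types of $M$. Let $G$ consist of the alternatives enclosed by that shell. It is $\frac\varepsilon{2k}$-isolated, contains $i$, and contains no alternative of $\bar M$. Its total kernel has integral at least $\varepsilon>\frac{\varepsilon}{2k}$. By (2), we must have $d_K>c(\varepsilon/2k)^N$. Solving for $\varepsilon$ and summing over $i$ gives the claim.

**Step 6 (Proof of Proposition 1).** There are finitely many pairs $(\mathcal T_0,G)$, so fix one. Let $q$ be the vector with $q^\top z=\sum_{i\in G}a_iz_i$, and consider

$$B=T^\top T+\lambda\big(\tau^2\,\mathrm{Id}-qq^\top\big).$$

We must show that $B\succeq0$ for $\lambda=\tau^{N_0}$.

*For fixed $\tau$, every sufficiently small $\lambda>0$ works.* Take any $\tau$-admissible coefficients, whether or not they come from models. If $Tz=0$, then by (4) the solution with $y(0)=z$ has $y_o\equiv0$. For a child $i$ of the root with $a_i>0$, the density $a_i\varphi(\ell_i)$ determines $(a_i,b_i)$. So each class $G_\psi$ lies entirely inside or entirely outside $G$. Children with $a_i=0$ contribute nothing to $q^\top z$. Lemma 3 now gives $q^\top z=0$.

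The set of $(a,b,z)$ with $(a,b)$ admissible, $\|z\|_2=1$, and $|q^\top z|\ge\tau$ is compact. On it, $\|Tz\|_2$ is positive and hence bounded below, while $|q^\top z|$ is bounded above. For the other unit vectors, $z^\top Bz\ge0$ holds trivially. Thus $B\succeq0$ for all small $\lambda>0$, uniformly over admissible coefficients.

*The condition $B\succeq0$ has low degree in $\vartheta$.* Let $P$ be the diagonal matrix with entries $\prod_{v\preceq u}a_v$. The vector $Py$ satisfies (3) with the coefficients $a_v$ in the last sum replaced by $1$. Hence $T=T_1P$, where the entries of $T_1$ are polynomials of degree less than $K$ in the quantities $a_v^2$ and $a_vb_v$. Also $q=P\mathbf 1_G$. Therefore

$$B=\lambda\tau^2\,\mathrm{Id}+PSP,\qquad S=T_1^\top T_1-\lambda\mathbf 1_G\mathbf 1_G^\top.$$

The principal minor of $B$ on an index set $H$ equals $\det(\lambda\tau^2\mathrm{Id}+S_HP_H^2)$. This is a polynomial of degree $R^{O(1)}$ in $\tau,\lambda,a_v^2,a_vb_v$. A symmetric matrix is positive semidefinite exactly when all its principal minors are nonnegative.

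By Lemma 1(3), after clearing denominators, $B\succeq0$ is a system of polynomial inequalities of degree $R^{O(1)}$ in $(\tau,\lambda,\vartheta)$. Regularity and admissibility are Boolean combinations of such inequalities too, since $a_i=1/\sigma_i$ and $b_i=-\mu_i/\sigma_i$ at the children of the root.

*Elimination.* Let $\mathcal S$ be the set of $(\tau,\lambda)\in(0,1)^2$ for which $B\succeq0$ at every regular, $\tau$-admissible $\vartheta$. By Fact 1, $\mathcal S$ is described by the signs of finitely many nonzero polynomials of degree less than some $N_0\le R^{O(p)}$.

Write each of these as $\lambda^j(f_0(\tau)+\lambda f_1(\tau,\lambda))$ with $f_0\ne0$. For small $\tau$ we have $|f_0(\tau)|\ge c\tau^{N_0-1}$, while $|f_1|\le C$. So for $\tau\le\tau_0$, none of the signs changes as $\lambda$ ranges over $(0,\tau^{N_0}]$. We showed that $(\tau,\lambda)\in\mathcal S$ for small $\lambda$. Hence $(\tau,\tau^{N_0})\in\mathcal S$, which proves the proposition and the theorem. ∎

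### 4.3 Estimation from Finite Samples

Let $\Theta$ be a class of regression models with the same $(k,m)$. Represent each $\theta$ by a simulator $Y_\theta(x,\omega)$ that has the outcome law of $M_\theta(x)$ when the seed $\omega$ is drawn from a fixed distribution. Let $V\ge1$ bound the VC dimension of the sets

$$\{(x,\omega_1,\omega_2):Y_{\theta_1}(x,\omega_1)\le Y_{\theta_2}(x,\omega_2)\},\qquad\theta_1,\theta_2\in\Theta.$$

**Theorem 3 (Finite-sample estimation).** *There is an estimator $\hat\theta\in\Theta$ with the following guarantee for every covariate distribution $\mathcal D$, every $\theta^\star\in\Theta$, and all $\varepsilon,\delta\in(0,1)$. Given*

$$n\ge C\,\frac{V+\log(2/\delta)}{\varepsilon^{6N}}$$

*samples, with probability at least $1-\delta$,*

$$\mathbb E_{X\sim\mathcal D}\Big[\operatorname{err}\big(M_{\theta^\star}(X),M_{\hat\theta}(X)\big)+\operatorname{err}\big(M_{\hat\theta}(X),M_{\theta^\star}(X)\big)\Big]\le\varepsilon .$$

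The first term rules out missing a frequently chosen alternative. The second rules out inventing one.

*Proof.* **Step 1 (The estimator).** With independent seeds, define

$$H_{\theta_1,\theta_2}(x,y)=\Pr\big(\max\{y,Y_{\theta_1}(x,\omega_1)\}\le Y_{\theta_2}(x,\omega_2)\big),$$

$$H^\theta_{\theta_1,\theta_2}(x)=\mathbb E_\omega H_{\theta_1,\theta_2}(x,Y_\theta(x,\omega)).$$

Let $\hat\theta$ minimize the following criterion over $\theta\in\Theta$, to within $1/n$:

$$\sup_{\theta_1,\theta_2}\Big|\frac1n\sum_{l=1}^nH_{\theta_1,\theta_2}(X_l,Y_l)-\frac1n\sum_{l=1}^nH^\theta_{\theta_1,\theta_2}(X_l)\Big| .$$

**Step 2 (Uniform convergence).** The events $\{Y_\theta\le Y_{\theta_2}\}\cap\{Y_{\theta_1}\le Y_{\theta_2}\}$ form a class of VC dimension $O(V)$ in the variables $(x,\omega,\omega_1,\omega_2)$. Each average above is a conditional expectation of the empirical frequency of such an event, with $\theta=\theta^\star$ for the first average.

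Apply Fact 2, Jensen's inequality, and the bounded-differences inequality. With probability at least $1-\delta$, all the averages are within

$$\gamma=C\sqrt{(V+\log(2/\delta))/n}$$

of their means. The criterion at $\theta^\star$ is then at most $2\gamma$. Hence

$$\sup_{\theta_1,\theta_2}\big|\mathbb E\big[H^{\theta^\star}_{\theta_1,\theta_2}(X)-H^{\hat\theta}_{\theta_1,\theta_2}(X)\big]\big|\le5\gamma.\tag{5}$$

**Step 3 (Conclusion).** Fix $x$, let $F_\theta$ be the distribution function of $M_\theta(x)$, and put $D=F_{\theta^\star}-F_{\hat\theta}$. We have

$$H^\theta_{\theta_1,\theta_2}(x)=\int F_\theta F_{\theta_1}\,dF_{\theta_2}+\Pr(Y_{\theta_2}=\infty).$$

The difference inside (5) is thus $\int DF_{\theta_1}\,dF_{\theta_2}$. Combining the four choices $\theta_1,\theta_2\in\{\theta^\star,\hat\theta\}$ gives

$$\mathbb E_X\int D^2\,d(F_{\theta^\star}+F_{\hat\theta})\le20\gamma.$$

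Since $D$ is absolutely continuous, $D(t)^3=3\int_{-\infty}^tD^2\,dD$. It follows that $\mathbb E_Xd_K^3\le60\gamma$. By Theorem 2 and Jensen's inequality, each of the two expected errors is at most $C\gamma^{1/(3N)}$. This gives the stated sample size. ∎

## 5 Implications and Limits of Our Results

### 5.1 Linear Regression with Arbitrary Covariates

In the *linear model*, $Z_i=\langle w_i,x\rangle+\xi_i$ for $x\in\mathbb R^d$, and the means of the scores are also linear in $x$. The covariance of $(Z,W)$ and the table $\pi$ are unknown but do not depend on $x$. Let $p_i=\Pr(I=i)$, averaged over the covariates.

**Corollary 1.** *In the linear model:*

1. *If $\mathcal D$ gives no mass to any proper linear subspace, then the law of $(X,Y)$ determines $\{w_i:p_i>0\}$.*
2. *For every $\mathcal D$, the guarantee of Theorem 3 holds with $n=C(d+\log(2/\delta))/\varepsilon^{6N}$ samples.*
3. *Suppose also that $\Pr(|\langle u,X\rangle|\le r)\le\Lambda r$ for all unit vectors $u$ and all $r>0$. On the event in item 2, every $i$ with $p_i>2\varepsilon$ satisfies*
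$$\min_j\|w_i-\hat w_j\|_2\le4k\Lambda\sigma_i\,\varepsilon/p_i^2 .$$

*Proof.* For item 1, take two models with the same law and an index with $p_i>0$. By Theorem 1, there is a $j$ with $\bar p_j>0$ such that $\langle w_i-\bar w_j,x\rangle=0$ on a set of positive $\mathcal D$-measure. Hence $w_i=\bar w_j$. The reverse inclusion is symmetric.

For item 2, use a standard Gaussian vector and a uniform variable as the seed. A comparison of two simulators is a Boolean formula in $O_{k,m}(1)$ inequalities of degree at most two, with $O_{k,m}(d)$ parameters. Fact 2 gives $V\le Cd$.

For item 3, Markov's inequality shows that, with probability at least $p_i/2$, we have $I=i$ and

$$\min_j|\langle w_i-\hat w_j,X\rangle|\le2\varepsilon\sigma_i/p_i.$$

Some fixed $j$ satisfies this inequality with probability at least $p_i/(2k)$. Apply the assumption on $\mathcal D$ in the direction of $w_i-\hat w_j$. ∎

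### 5.2 What the Output Law of a ReLU Network Reveals

Identifiability results for piecewise-affine generative models, such as [KRRA22], assume a form of injectivity. Theorem 1 gives information even when a network maps many dimensions to one.

**Corollary 2.** *Let $f:\mathbb R^n\to\mathbb R$ be piecewise affine with finitely many polyhedral pieces, and let $\xi\sim\mathcal N(0,\mathrm{Id})$. The law of $f(\xi)$ determines the joint law of $(f(\xi),\|\nabla f(\xi)\|_2)$. In particular, two ReLU networks with the same output law on standard Gaussian inputs have the same Lipschitz constant, whatever their architectures and input dimensions.*

*Proof.* The constant pieces produce exactly the atoms of the law, and the gradient is zero on them. Set $I=\emptyset$ on these pieces. The rest of the law is that of a selection model whose alternatives are the nonconstant affine pieces and whose tests are the hyperplanes bounding the pieces. In this model $\sigma_I=\|\nabla f(\xi)\|_2$, so Theorem 1 applies. For continuous $f$, the Lipschitz constant is the essential supremum of $\|\nabla f(\xi)\|_2$. ∎

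### 5.3 The Exponent Must Be Exponential in the Number of Tests

**Theorem 4 (Lower bound).** *For every $m\ge1$ and all sufficiently small $\varepsilon$, there are two $(2,m)$-models with unit variances and means $(0,10)$ and $(\varepsilon,10)$ whose laws of $(I,Y)$ are within $C\varepsilon^{2^m}$ in total variation. Hence finding a $(2,m)$-model $\hat M$ with $\operatorname{err}(M,\hat M)\le\varepsilon/9$, with probability $2/3$, requires at least $c\,\varepsilon^{-2^m}$ samples. This holds even if the index is observed.*

*Proof.* For $\beta\in\{0,1\}^m$, let

$$P_\beta(u)=\prod_{j=1}^m\Phi(ju)^{\beta_j}(1-\Phi(ju))^{1-\beta_j}.$$

These functions span the same space as the products $\prod_{j\in S}(\Phi(ju)-\frac12)$ for $S\subseteq[m]$. By the product rule, each such product is the sum of $J_w$ over all orderings $w$ of the densities $j\varphi(j\,\cdot)$, $j\in S$. Lemma 2 therefore shows that the $P_\beta$ are linearly independent. Their Wronskian is nonzero at some real $u_0$.

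For each $\lambda$, there are thus unique coefficients $\pi_1(\beta)$ for which

$$h(u)=\sum_\beta\pi_1(\beta)P_\beta(u_0+u)$$

has the same Taylor polynomial of degree $2^m-1$ at $0$ as $e^{\lambda u}/2$. The coefficients are continuous in $\lambda$. They equal $\frac12$ at $\lambda=0$, because $\sum_\beta P_\beta=1$. Fix $\lambda>0$ small enough that they all lie in $[0,1]$.

For the first model, take independent $Z_1\sim\mathcal N(0,1)$, $Z_2\sim\mathcal N(10,1)$, and $\xi_1,\dots,\xi_m\sim\mathcal N(0,1)$. Set

$$W_j=\xi_j-j(u_0+\varepsilon Z_1/\lambda),\qquad\pi_2=1-\pi_1.$$

Then $g_1(t)=\varphi(t)h(\varepsilon t/\lambda)$. For the second model, choose $Z_1\sim\mathcal N(\varepsilon,1)$ with constant probability $e^{\varepsilon^2/2}/2$, and choose $Z_2$ otherwise. Then $\bar g_1(t)=\varphi(t)e^{\varepsilon t}/2$.

Each derivative of $h$ is bounded, so Taylor's theorem gives

$$|g_1(t)-\bar g_1(t)|\le C|\varepsilon t|^{2^m}e^{|t|}\varphi(t).$$

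In each model, the second kernel is $\varphi(t-10)$ times the remaining probability. This proves the total variation bound.

For small $\varepsilon$, each alternative has probability at least $1/3$ in both models. An estimate with error at most $\varepsilon/9$ thus locates both means to within $\varepsilon/3$, which distinguishes the models. Doing so with probability $2/3$ requires $n\cdot C\varepsilon^{2^m}\ge1/3$. ∎

This lower bound uses a randomized table. The best exponent for a specific rule, such as the median, remains open.

### 5.4 One Quadratic Test Destroys Identifiability

**Proposition 2.** *Theorem 1 fails if the rule may use a single quadratic test, even when the index is observed.*

*Proof.* Let $Z_1,Z_2,\xi_1,\xi_2$ be independent standard normals. Choose alternative 1 if $\xi_1^2+\xi_2^2>(Z_1-2)^2$, and alternative 2 otherwise. Then

$$g_1(t)=\varphi(t)\,e^{-(t-2)^2/2}=\frac{1}{e\sqrt2}\cdot\frac{e^{-(t-1)^2}}{\sqrt\pi}.$$

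The same law of $(I,Y)$ arises when $Z_1\sim\mathcal N(1,\frac12)$ is chosen by an independent coin with probability $1/(e\sqrt2)$. The first alternative has a different mean and variance in the two models. ∎
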